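\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\QED}{\hfill$\blacksquare$\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}

\title{Expand-and-Randomize over Arbitrary Finite Rings:\\ Worst-Case Rates and the Cost of Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the expand-and-randomize scheme of Zhao and Sun for minimal secure computation, each of two users sends one element of a finite ring, and the function value is encoded as an orbit of a group of units. We ask how large the ring must be for a binary function with an $m\times m$ table, when the ring may be chosen to suit the function. Finite fields and rings of integers modulo $n$ need $\Theta(m)$ bits in the worst case. We show that a noncommutative ring achieves $O(m^{2/3})$ bits for every function, and that for almost all functions this is optimal up to a constant factor among all finite rings and modules. Commutative rings lie strictly in between: $O(m(\log\log m)^2/\log m)$ bits always suffice, and $\Omega(m\log\log m/\log m)$ bits are needed for almost all functions. The lower bounds concern the basic scheme, with zero error and a uniform additive pad, and do not apply to unrestricted protocols.
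\end{abstract}

\section{Introduction}
In the minimal model of secure computation of Feige, Kilian and Naor \cite{FKN}, also known as private simultaneous messages, Alice and Bob share randomness and send one message each to Carol. Carol must learn a function of their inputs and nothing else. Zhao and Sun \cite{ZS} proposed an algebraic way to build such codes. The inputs are given labels in a ring, so that the function can be read from the sum of the labels. The sum is then multiplied by a random element of a group of units, which erases everything except its orbit. They classify the resulting {\em confusable sets} over $\F_q$ and $\Z_n$, obtain optimal codes for a class of functions, and suggest trying matrix rings and polynomial rings.

This suggestion leads to a quantitative question that appears not to have been considered. {\em How much communication can the choice of ring save, and which property of the ring is responsible for the saving?} We answer it for binary functions with an $m\times m$ table. The worst-case number of bits per user is as follows.
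\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Rings allowed & Converse & Achievability\\ \hline
$\F_q$, $\Z_n$, all quotients of $\Z[T]$ & $\Omega(m)$ & $O(m)$\\
All commutative rings & $\Omega(m\log\log m/\log m)$ & $O(m(\log\log m)^2/\log m)$\\
All rings & $\Omega(m^{2/3})$ & $O(m^{2/3})$
\end{tabular}
\end{center}
The last two rows are the contribution of this work. Polynomial rings in many variables save an unbounded factor, but only a noncommutative ring can lower the exponent.

The AND function gives a first view of the noncommutative scheme. The polynomial $w'w''+t$ on $\F_2^3$ is preserved by the affine maps
\begin{equation}\label{eq:and}
(w',w'',t)\mapsto (w'+s',\ w''+s'',\ t+s''w'+s'w''+s's''),\qquad s',s''\in\F_2 .
\end{equation}
These maps form a group that is transitive on each level set. Affine maps are matrices, so the two level sets are confusable sets in a matrix ring. This is the familiar way to randomize a product \cite{Beaver}. For a general function we take $m=r^3$ and split each input into a part with $r^2$ values and a part with $r$ values, $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Then
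\begin{equation}\label{eq:split}
f(x,y)=\sum_{i,j=1}^{r} f\big((x_1,i),(y_1,j)\big)\cdot \mathbf 1[x_2=i,\ y_2=j].
\end{equation}
There are only $r^2=m^{2/3}$ products, but each factor depends on both inputs, so neither user knows it. However, each factor is bilinear in indicator vectors of length at most $r^2$. We show that this is enough to extend (\ref{eq:and}) within a ring of dimension $O(r^2)$.

The converse for all rings is a short counting argument. The converse for commutative rings is the main technical difficulty. There are $2^{\Theta(L^3)}$ commutative rings of order $2^L$ \cite{Poonen}, so counting rings cannot give more than $m^{2/3}$. We prove that almost all of the multiplication table is invisible to the scheme: apart from the labels, only $L^2$ bits matter, up to logarithmic factors.

The first row of the table is essentially known and serves as the baseline. Ishai \cite{Ishai} showed that quadratic residues compute every binary function. Shinagawa, Eriguchi, Satake and Nuida \cite{SESN} bounded the required prime from above by character sums and from below by counting. We know of no earlier expand-and-randomize scheme of rate $o(m)$ for all functions. Group actions also appear in the work of Hiwatashi and Eriguchi \cite{HE}, who characterize the functions whose messages can be as short as the inputs and bound their number.

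Unrestricted protocols are cheaper than our schemes. Beimel, Ishai, Kumaresan and Kushilevitz \cite{BIKK} achieve $O(\sqrt m)$ bits, and Ball, Podolskii and Prior \cite{BPP} recently achieved $2^{O((\log\log m)^2)}$ bits. Our converse shows that no choice of ring brings expand-and-randomize to either bound. It is similar in spirit to the converse of Razborov and Yekhanin \cite{RY} for bilinear group-based private information retrieval. Splitting the inputs into indicator vectors, as in (\ref{eq:split}), is an idea from \cite{CGKS,BIKK}.

\section{Problem Statement}
Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. Rings are associative and have an identity, and $R^\times$ is the group of units of $R$. A character is a homomorphism to $\mathbb C^\times$.

Alice holds $x\in[m]$, Bob holds $y\in[m]$, and $f:[m]\times[m]\to\{0,1\}$ is public. Using common randomness, they send $X_1$ and $X_2$ to Carol. A code is correct if $(X_1,X_2)$ determines $f(x,y)$. It is secure if the distribution of $(X_1,X_2)$ depends only on $f(x,y)$.

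\begin{definition}[Scheme and Rate]\label{def:scheme}
A scheme for $f$ over a finite ring $R$ consists of a finite left $R$-module $V$, a subgroup $G$ of $R^\times$, two distinct $G$-orbits $\cS_0,\cS_1\subset V$, and labels $a_x,b_y\in V$ such that
\[
a_x+b_y\in\cS_{f(x,y)}\quad\text{for all }x,y.
\]
The rate of the scheme is $\log|V|$.
\end{definition}

The associated code is
\begin{equation}\label{eq:code}
X_1=\gamma a_x+z,\qquad X_2=\gamma b_y-z,
\end{equation}
where $\gamma\in G$ and $z\in V$ are uniform and independent. The sum $X_1+X_2$ is uniform on $\cS_{f(x,y)}$, and $X_2$ is uniform and independent of the sum. Hence the code is correct and secure, as in \cite[Theorem 1]{ZS}.

The case $V=R$ is the definition of \cite{ZS} applied to an arbitrary ring. There, $R$ is partitioned into confusable sets, $\gamma$ is uniform on a set $\cS^*$, and $\gamma s$ must be uniform on the confusable set of $s$ for every $s$. Taking $s=1$ shows that $\cS^*$ is the confusable set of $1$. So $\cS^*s=\cS^*$ for all $s\in\cS^*$, which makes $\cS^*$ a group of units whose orbits are the confusable sets. The labelings in \cite{ZS} are also injective. This is automatic once repeated rows and columns of the table are removed.

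Allowing modules only strengthens the converses, since the size of $R$ is not charged. Every group of automorphisms of a finite abelian group $V$ is covered by some ring, and every abelian group of automorphisms is covered by a commutative ring.

Let $L_{\rm all}(f)$, $L_{\rm com}(f)$ and $L_{\rm one}(f)$ be the minimum rates over all rings, over commutative rings, and over rings generated by one element. The last class consists of the finite quotients of $\Z[T]$ and contains every $\F_q$ and $\Z_n$.

\section{The Main Coding Schemes}
\begin{theorem}\label{thm:main}
As $m\to\infty$,
\begin{align}
\tfrac12\,m^{2/3}&\le L_{\rm all}(f)\le (16+o(1))\,m^{2/3},\label{eq:all}\\
\Big(\frac1{40}-o(1)\Big)\frac{m\log\log m}{\log m}&\le L_{\rm com}(f)\le O\Big(\frac{m(\log\log m)^2}{\log m}\Big),\label{eq:com}\\
\tfrac13\,m&\le L_{\rm one}(f)\le (2+o(1))\,m.\label{eq:one}
\end{align}
The upper bounds hold for every $f:[m]\times[m]\to\{0,1\}$ and are achieved with $V=R$. The lower bounds hold for all but a $2^{-\Omega(m^2)}$ fraction of these functions.
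\end{theorem}

The upper bounds are proved in Sections \ref{sec:matrix}--\ref{sec:field} and the lower bounds in Sections \ref{sec:con} and \ref{sec:count}. Whenever a construction uses input sets larger than $[m]$, we extend $f$ arbitrarily.

\subsection{Matrix rings}\label{sec:matrix}
\begin{theorem}\label{thm:matrix}
Let $r$ be an integer with $r^3\ge m$. Every $f$ has a scheme of rate at most $16r^2+10r+3$ in which $V=R$ is a ring of lower triangular binary matrices.
\end{theorem}

{\it Proof:} All vector spaces are over $\F_2$. We first write (\ref{eq:split}) in terms of a bilinear map and a quadratic form. Let
\[
E=\F_2^{r^2}\oplus\F_2^{r}\oplus\F_2^{r^2}\oplus\F_2^{r},\qquad H=\F_2^{r\times r}\oplus\F_2^{r\times r}.
\]
For $i,j\in[r]$, let $M_{ij}$ be the $r^2\times r^2$ matrix whose $(x_1,y_1)$ entry is $f((x_1,i),(y_1,j))$. Write elements of $E$ as $u=(u_1,u_2,u_3,u_4)$. Define $B:E\times E\to H$ and $Q:H\to\F_2$ by
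\[
B(u,v)=\Big((u_1^{\top}M_{ij}v_3)_{i,j},\ u_2v_4^{\top}\Big),\qquad Q(w',w'')=\sum_{i,j}w'_{ij}w''_{ij}.
\]
With $\delta$ denoting a standard basis vector, (\ref{eq:split}) says that
\begin{equation}\label{eq:QB}
Q(B(u,u))=f(x,y)\quad\text{for }u=(\delta_{x_1},\delta_{x_2},\delta_{y_1},\delta_{y_2}).
\end{equation}
Let $\langle s,w\rangle=Q(s+w)+Q(s)+Q(w)$, which is bilinear on $H$.

Next we construct the confusable sets. Let $E^*$ be the dual of $E$, and on $E\oplus H\oplus E^*\oplus\F_2$ define
\[
\Phi(u,w,\phi,t)=Q\big(w+B(u,u)\big)+\phi(u)+t.
\]
For $v\in E$, $s\in H$ and $\chi\in E^*$, consider the affine maps that send $(u,w,\phi,t)$ to
\begin{align}
&\big(u+v,\ \ w+B(u,v)+B(v,u)+B(v,v),\ \ \phi,\ \ t+\phi(v)\big),\label{eq:g1}\\
&\big(u,\ \ w+s,\ \ \phi+\langle s,B(u,\cdot)\rangle,\ \ t+\langle s,w\rangle+Q(s)\big),\label{eq:g2}\\
&\big(u,\ \ w,\ \ \phi+\chi,\ \ t+\chi(u)\big).\label{eq:g3}
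\end{align}
Maps (\ref{eq:g1}) and (\ref{eq:g3}) preserve both $w+B(u,u)$ and $\phi(u)+t$. Map (\ref{eq:g2}) adds $\langle s,w+B(u,u)\rangle+Q(s)$ to each of $Q(w+B(u,u))$ and $\phi(u)+t$. Hence all three preserve $\Phi$. Applied in the order listed, they can set $u$, then $w$, then $\phi$ to zero, which takes any point to $(0,0,0,\Phi)$. The maps are invertible, so they generate a group $G$ whose orbits are exactly the two level sets of $\Phi$.

It remains to fit $G$ into a small ring. Represent a point by the column vector with four blocks $(1;\,u;\,(w,\phi);\,t)$. Let $\mathcal M$ be the space of linear maps $E\to H\oplus E^*$ of the form
\[
u\mapsto\big(B(u,v)+B(v,u),\ \langle s,B(u,\cdot)\rangle\big),\qquad v\in E,\ s\in H.
\]
Let $R$ consist of the block matrices
\[
\begin{pmatrix}c&0&0&0\\ *&c'I&0&0\\ *&M&c'I&0\\ *&*&*&c'\end{pmatrix},\qquad c,c'\in\F_2,\quad M\in\mathcal M,
\]
where the starred blocks are arbitrary. In a product of two such matrices, block $(3,2)$ is a linear combination of the two matrices $M$. So $R$ is a ring. It contains (\ref{eq:g1})--(\ref{eq:g3}) as unipotent matrices, and thus $G\subset R^\times$.

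Identify a column vector with the matrix that has this first column and is zero elsewhere. These matrices lie in $R$, and left multiplication acts on them as it does on vectors. Take
\[
a_x=\big(1;\,(\delta_{x_1},\delta_{x_2},0,0);\,0;\,0\big),\qquad b_y=\big(0;\,(0,0,\delta_{y_1},\delta_{y_2});\,0;\,0\big).
\]
By (\ref{eq:QB}), $a_x+b_y$ lies in the orbit on which $\Phi=f(x,y)$. Finally, $\dim\mathcal M\le\dim E+\dim H$, and the starred blocks have $4\dim E+2\dim H+1$ entries. Therefore
\[
\log|R|\le 5\dim E+3\dim H+3=16r^2+10r+3.
\]
\QED

\begin{remark}
Taking $V$ to be the module of column vectors lowers the rate to $6r^2+4r+2$.
\end{remark}

\subsection{Commutative rings}
\begin{theorem}\label{thm:com}
Every $f$ has a scheme of rate $O(m(\log\log m)^2/\log m)$ in which $V=R$ is a commutative local ring.
\end{theorem}

The scheme stores the table in linear functionals, and each functional adds a constant to the dimension of the ring. The next example shows how one functional can hold several rows.

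\begin{example}
In an $\F_3$-algebra, let column $y$ be represented by an element $\beta_y$ with $\beta_y^3=0$. Then
\[
(1-\beta_y)^{-1}=1+\beta_y+\beta_y^2,\qquad (2-\beta_y)^{-1}=2+\beta_y+2\beta_y^2 .
\]
Suppose that the $2m$ elements $\beta_y,\beta_y^2$ are linearly independent. Then a single functional $\mu$ can make $\mu((1-\beta_y)^{-1})$ and $\mu((2-\beta_y)^{-1})$, as functions of $y$, equal to any two given rows. The algebra is too large, since its dimension exceeds $2m$. In the proof, almost all of the dimension lies in the top degree, where everything that the functionals do not see can be divided out.
\end{example}

{\it Proof of Theorem \ref{thm:com}:} Let $D$ be the largest integer with $D^{3(D+1)}\le m$, so that $D=\Theta(\log m/\log\log m)$. Put $h=\lceil m^{1/(D+1)}\rceil$. Then $h\ge D^3$ and
\[
m\le h^{D+1}\le m(1+D^{-3})^{D+1}=O(m).
\]
Choose a prime $p$ with $D+1<p\le 2D+2$.

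Take $D+1$ groups of variables. Group $0$ is $\{w_{j,c}:j\in[D],c\in[h]\}$, and group $k\in[D]$ is $\{v_{k,c}:c\in[h]\}$. Let $\hat A$ be the polynomial ring over $\F_p$ in these variables, modulo all degree two monomials within a single group. A basis of $\hat A$ is given by the monomials with at most one variable from each group. Call such a monomial {\em top} if it uses every group. The number of other basis monomials is at most
\begin{equation}\label{eq:nontop}
(h+1)^D+Dh\cdot D(h+1)^{D-1}=O(D^2h^D)=O(m/D).
\end{equation}

Write Bob's input as $y=(y_0,\dots,y_D)\in[h]^{D+1}$, and put
\[
v_y=\sum_{k=1}^Dv_{k,y_k},\qquad \omega_y=\sum_{j=1}^Dw_{j,y_0}v_y^{D-j},\qquad \beta_y=v_y+\omega_y.
\]
For $i\in[D]\subset\F_p^\times$ we have $(i-\beta_y)^{-1}=(i-v_y)^{-1}+\omega_y(i-v_y)^{-2}$, because $\omega_y^2=0$. The top part of this element is
\[
D!\sum_{j=1}^D (j+1)\,i^{-j-2}\ w_{j,y_0}\prod_{k=1}^Dv_{k,y_k}.
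\]
Distinct pairs $(j,y)$ give distinct monomials. The matrix $((j+1)i^{-j-2})_{i,j\in[D]}$ is a Vandermonde matrix with rows and columns scaled by nonzero constants, so it is invertible. Hence the elements $(i-\beta_y)^{-1}$, over all $i$ and $y$, are linearly independent.

Write Alice's input as $x=(n,i)\in[\lceil m/D\rceil]\times[D]$. By the independence, there are linear functionals $\mu_n$ on $\hat A$ with
\begin{equation}\label{eq:mu}
\mu_n\big((i-\beta_y)^{-1}\big)=f((n,i),y)\quad\text{for all }n,i,y.
\end{equation}
Let $N$ be the space of linear combinations of top monomials on which every $\mu_n$ vanishes. Every variable annihilates $N$, so $N$ is an ideal. The functionals descend to $A=\hat A/N$. The top monomials span at most $\lceil m/D\rceil$ dimensions in $A$, so $\dim A=O(m/D)$ by (\ref{eq:nontop}).

The dual space $A^*$ is an $A$-module under $(u\mu)(v)=\mu(uv)$. Let $R=A\oplus A^*$, with product
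\[
(u,\mu)(u',\mu')=(uu',\ u\mu'+u'\mu).
\]
This is a commutative local ring, and $(u,\mu)$ is a unit exactly when $u$ is. The map $(u,\mu)\mapsto\mu(u^{-1})$ is a homomorphism from $R^\times$ onto the additive group of $\F_p$. Let $G$ be its kernel, and let $\cS_0,\cS_1$ be its fibers over $0$ and $1$. By (\ref{eq:mu}), the labels $a_{(n,i)}=(i,\mu_n)$ and $b_y=(-\beta_y,0)$ give a scheme for $f$. Its rate is $2\dim A\cdot\log p=O(m\log D/D)$, as claimed. \QED

\subsection{Prime fields}\label{sec:field}
For completeness we recall the standard argument for the upper bound in (\ref{eq:one}); see \cite{Ishai,SESN}. Choose a prime $p$ with $4m^24^m<p<8m^24^m$, and let $\chi$ be the Legendre symbol. Weil's bound states that $|\sum_b\chi(P(b))|\le(\deg P-1)\sqrt p$ for a nonconstant squarefree polynomial $P$ over $\F_p$. So for each $y$,
\[
\sum_{b\in\F_p}\prod_{x\in[m]}\Big(1+(-1)^{f(x,y)}\chi(x+b)\Big)\ge p-m2^m\sqrt p>m2^m.
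\]
The terms with $x+b=0$ for some $x$ contribute at most $m2^m$. Hence some $b_y$ satisfies $\chi(x+b_y)=(-1)^{f(x,y)}$ for all $x$. Take $a_x=x$, and let $G$ be the group of nonzero squares. The rate is at most $2m+2\log m+3$, regardless of the number of columns.

\subsection{Converse}\label{sec:con}
We use three elementary counts.
\begin{itemize}
\item[(C1)] At most $N^2$ finite sequences of integers $\ge2$ have product at most $N$. This follows by induction on removing the first term, since $1+\sum_{j\ge2}(N/j)^2\le N^2$ for $N\ge2$. In particular, there are at most $4^L$ abelian groups of order at most $2^L$.
\item[(C2)] Such a group is generated by at most $L$ elements, so it has at most $2^{L^2}$ endomorphisms.
\item[(C3)] Up to isomorphism, at most $2^{gL^2+2L}$ rings of order at most $2^L$ are generated by $g$ elements. Indeed, such a ring is isomorphic to the ring generated by the $g$ left multiplication operators on its additive group.
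\end{itemize}

\begin{theorem}\label{thm:conall}
For every integer $L\ge1$, at most $2^{2L^3+(2m+3)L}$ functions have $L_{\rm all}(f)\le L$.
\end{theorem}

{\it Proof:} We describe the orbit $\cS_1$ without describing $G$, by a doubling argument in the style of \cite{ER}. Suppose that a subset $\Omega$ misses a fraction $\epsilon$ of $\cS_1$. For uniform $\gamma\in G$, each point of $\cS_1$ lies outside $\gamma\Omega$ with probability $\epsilon$. So for some $\gamma$, the set $\Omega\cup\gamma\Omega$ misses a fraction at most $\epsilon^2$. Start from one point and repeat this $2L$ times. The number of points still missed is at most $|\cS_1|\exp(-4^L/|\cS_1|)<1$.

Thus $\cS_1$ is determined by the group $V$, one point, and $2L$ endomorphisms of $V$. Together with the $2m$ labels, these determine $f$. Now apply (C1) and (C2). \QED

With $L=\lceil m^{2/3}/2\rceil$, the count is $2^{(1/4+o(1))m^2}$. This proves the lower bound in (\ref{eq:all}). For commutative rings, we first replace orbits by characters.

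\begin{definition}[Character Matrix]
A character matrix of a finite commutative ring $R$ is an $m\times m$ matrix $(\psi(a_x+b_y))_{x,y}$, where $\psi$ is a character of $R^\times$, $a_x,b_y\in R$, and all sums $a_x+b_y$ are units.
\end{definition}

\begin{lemma}\label{lem:char}
The following holds for all $f$ outside a fixed set of at most $2(2m)^{2m}$ functions. If $f$ has a scheme of rate at most $L$ over a commutative ring $R_0$, then some quotient $R$ of $R_0$ with $|R|\le2^L$ has a character matrix that equals $1$ exactly where $f=0$.
\end{lemma}

{\it Proof:} Choose $u_0\in\cS_0$ and $u_1\in\cS_1$. If $u_1\notin R_0u_0$, then $\cS_1$ is disjoint from $R_0u_0$. So $f(x,y)=0$ exactly when $a_x\equiv-b_y$ modulo $R_0u_0$, and $f$ is determined by a partition of the $2m$ inputs. The case $u_0\notin R_0u_1$ is symmetric. These two cases give the exceptional functions.

Otherwise $R_0u_0=R_0u_1$. Replace $a_x$ by $a_x+b_1$, and replace $b_y$ by $b_y-b_1=(a_1+b_y)-(a_1+b_1)$. The sums are unchanged, and all labels now lie in $R_0u_0$. Identify this module with the ring $R=R_0/\mathrm{Ann}(u_0)$, so that $u_0$ becomes $1$. Then $u_1$ is a unit, $\cS_0$ is a subgroup of $R^\times$, and $\cS_1$ is another coset of it. Choose $\psi$ trivial on $\cS_0$ with $\psi(u_1)\ne1$. \QED

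By (C3), the rings of order at most $2^L$ with one generator have at most $2^{L^2+(2m+3)L}$ character matrices in total. For $L=m/3$ this is $2^{7m^2/9+m}$, which proves the lower bound in (\ref{eq:one}). The next lemma shows that any number of generators costs only logarithmic factors in the exponent.

\begin{lemma}\label{lem:count}
Let $1\le L\le m$, and let $d$ be a positive integer with $d^d>3m^2$. The commutative rings of order at most $2^L$ have, in total, at most $2^{8d^2L^2+14dmL}$ distinct character matrices.
\end{lemma}

The proof is given in Section \ref{sec:count}. Take the least admissible $d$, which is $(2+o(1))\log m/\log\log m$, and put $L=m/(20d)$. By Lemmas \ref{lem:char} and \ref{lem:count}, at most $2^{0.72m^2}+2(2m)^{2m}$ functions have $L_{\rm com}(f)\le L$. This gives the lower bound in (\ref{eq:com}) and completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:count}}\label{sec:count}
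A finite commutative ring is a product of local rings, and its character matrices are entrywise products of theirs. By (C1), there are at most $4^L$ choices for the sequence of orders of the factors. So it suffices to show that the local rings of a given order $2^\lambda$, where $1\le\lambda\le m$, have at most
\begin{equation}\label{eq:local}
2^{8d^2\lambda^2+12dm\lambda}
\end{equation}
character matrices in total.

We find a subring $K$ with few generators over which all relevant elements have degree at most $d$. We then describe $\psi$ on the rings obtained by adjoining two of these elements to $K$, one pair at a time. The earlier pairs will determine almost everything about the next pair.

\medskip
{\it Step 1: The subring.} Let $R$ be local, with maximal ideal $J$ and residue field of size $q$. Choose a maximal chain of ideals
\[
0=I_0\subset I_1\subset\dots\subset I_\ell=J
\]
and elements $e_s\in I_s\setminus I_{s-1}$. Each $I_s/I_{s-1}$ is a simple module. Hence $JI_s\subset I_{s-1}$, $J^{\ell+1}=0$, and $q^{\ell+1}=2^\lambda$. Choose $\theta\in R$ whose residue generates $(R/J)^\times$. Write each of the $2m$ labels as $\kappa+e$, with $\kappa\in\Z[\theta]$ and $e\in J$. List these $2m$ elements $e$ as $e_{\ell+1},\dots,e_n$, where $n=\ell+2m\le\lambda+2m\le3m$.

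Put $g=d^2$. We claim that there are $c_1,\dots,c_g\in R$ such that every $e_s$ is a root of a monic polynomial $F_s$ of degree $d$ over
\[
K=\Z[\theta,c_1,\dots,c_g]\subset R.
\]
The claim is modeled on the theorem of Eakin and Sathaye \cite{ES} on reductions of ideals, but we prove it directly.

For $v\in R^g$ and a $d$-element set $S\subset[g]$, let $v^S=\prod_{i\in S}v_i$. Call $S$ {\em essential} for $v$ if $v^S$ is not an integer combination of the products $v^{S'}$ over the other $d$-element sets $S'$. At most $\lambda$ sets are essential, because adding their products one at a time at least doubles the additive group generated.

Fix $e\in R$. Choose $c\in R^g$ and $S$ uniformly and independently. Put $v_i=c_i+e$ for $i\in S$, and $v_i=c_i$ otherwise. Then $v$ is uniform and independent of $S$, so $S$ is essential for $v$ with probability at most $\lambda/\binom gd\le m/d^d$. If it is not essential, then
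\[
\prod_{i\in S}(c_i+e)=\sum_{S'\ne S}k_{S'}\prod_{i\in S'\cap S}(c_i+e)\prod_{i\in S'\setminus S}c_i,\qquad k_{S'}\in\Z .
\]
As $|S'\cap S|<d$, this is a monic equation of degree $d$ for $e$ over $K$. A random $c$ therefore fails for some $e_s$ with probability at most $3m^2/d^d<1$, which proves the claim.

The ring $K$ is local, with maximal ideal $\fm=K\cap J$ and residue field $R/J$. Every maximal ideal of a polynomial ring over $\Z$ in $g+1$ variables is generated by $g+2$ elements. Hence so is $\fm$, and
\begin{equation}\label{eq:m2}
|K/\fm^2|\le q^{g+3}.
\end{equation}

\medskip
{\it Step 2: The record.} For $s,t\in[n]$, define
\[
A_s=K[T]/(F_s(T),T^{\ell+1}),\qquad B_{st}=A_s\otimes_KA_t.
\]
In $B_{st}$ we call the first variable $T$ and the second $U$. Substituting $T=e_s$ gives a homomorphism $\ev_s:A_s\to R$. Substituting $T=e_s$ and $U=e_t$ gives a homomorphism $B_{st}\to R$. Composing with $\psi$, we obtain characters $\psi_s$ of $A_s^\times$ and $\psi_{st}$ of $B_{st}^\times$.

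By a {\em system} we mean the ring $R$, the character $\psi$ and the labels, together with all the choices above. We identify $K$ with a fixed representative of its isomorphism class. The {\em record} of a system consists of $K$, the $2m$ elements $\kappa$, the polynomials $F_s$, and the characters $\psi_s$. Note that $K$ determines $q$, $\ell$ and $n$. Since $|A_s|\le2^{d\lambda}$, (C3) bounds the logarithm of the number of records by
\begin{equation}\label{eq:records}
(g+1)\lambda^2+2\lambda+2m\lambda+2nd\lambda\le(g+2d+1)\lambda^2+(4dm+2m+2)\lambda.
\end{equation}
The record determines all the rings $B_{st}$. If $a_x=\kappa+e_s$ and $b_y=\kappa'+e_t$, then $\kappa+\kappa'\in K^\times$ and
\[
\psi(a_x+b_y)=\psi_{st}(\kappa+\kappa'+T+U).
\]
It remains to count the families $(\psi_{st})$ that occur with a given record.

\medskip
{\it Step 3: What the earlier pairs determine.} Let $\fa_s$ be the ideal $(\fm,T)$ of $A_s$ if $s\le\ell$, and let $\fa_s=A_s$ if $s>\ell$. In every system,
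\begin{equation}\label{eq:drop}
\ev_s(T\fa_s)\subset I_{\min(s-1,\ell)}.
\end{equation}
Consider two systems with the same record, and mark the second with primes. Suppose that their characters agree for all pairs that precede $(s,t)$ lexicographically. We claim that
\begin{equation}\label{eq:agree}
\psi_{st}(1-\alpha\beta)=\psi'_{st}(1-\alpha\beta)\qquad\text{for all }\alpha\in T\fa_s,\ \beta\in U\fa_t .
\end{equation}

To prove this, we extend $1-\alpha\beta$ to a bimultiplicative pairing, using the product of big Witt vectors \cite{Haz}. Only the following elementary facts are needed. For $P=\prod_i(1-\alpha_i\tau)$ and $Q=\prod_j(1-\beta_j\tau)$ with indeterminates $\alpha_i,\beta_j$, put
\[
P*Q=\prod_{i,j}(1-\alpha_i\beta_j).
\]
By symmetry, this is an integer polynomial in the coefficients of $P$ and $Q$. It is unchanged by adding factors with $\alpha_i=0$ or $\beta_j=0$. It therefore defines $P*Q$ for all polynomials in $\tau$ with constant term $1$ over any commutative ring. The operation commutes with ring homomorphisms, is multiplicative in each argument, and satisfies $1*Q=P*1=1$. These are polynomial identities in the coefficients, which follow from the displayed formula.

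For a nilpotent ideal $I$, let $\cW(I)$ be the multiplicative group $1+\tau I[\tau]$. If $P\in\cW(I)$, then $P*Q\in1+I$ is a unit. The group
\[
\cW=\prod_{r=1}^n\cW(TA_r)
\]
depends only on the record. Each system defines a homomorphism $\ev:\cW\to\cW(J)$, by applying $\ev_r$ to the coefficients of the $r$-th component and multiplying the results. Put
\[
\langle P,Q\rangle=\psi(\ev P*\ev Q),\qquad P,Q\in\cW .
\]
This pairing is multiplicative in each argument. If $P$ lies in the $i$-th factor of $\cW$ and $Q$ in the $j$-th, it equals $\psi_{ij}(P*Q)$, where $P*Q$ is computed in $B_{ij}$.

For $r\le\ell$, the first $r$ factors of $\cW$ map onto $\cW(I_r)$. Indeed, $I_r=I_{r-1}+Ke_r$, so each element of $\cW(I_r)$ is congruent modulo $I_{r-1}$ to the image of an element of the $r$-th factor. Their ratio lies in $\cW(I_{r-1})$, and induction applies.

Now take $P=1-\alpha\tau$ in factor $s$ and $Q=1-\beta\tau$ in factor $t$. By (\ref{eq:drop}) in the {\em first} system, there is $\xi$ in the first $s-1$ factors with $\ev\,\xi=\ev P$. By (\ref{eq:drop}) in the {\em second} system, there is $\eta$ in the first $t-1$ factors with $\ev'\eta=\ev'Q$. The two pairings agree on $(\xi,Q)$, $(\xi,\eta)$ and $(P,\eta)$, since these involve only earlier pairs. Therefore
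\[
\langle P,Q\rangle=\langle\xi,Q\rangle=\langle\xi,Q\rangle'=\langle\xi,\eta\rangle'
=\langle\xi,\eta\rangle=\langle P,\eta\rangle=\langle P,\eta\rangle'=\langle P,Q\rangle'.
\]
Since $P*Q=1-\alpha\beta$, this is (\ref{eq:agree}).

\medskip
{\it Step 4: The remaining choices.} Write $B=B_{st}$ and $C=TU\fa_s\fa_tB$. The ideal $C$ is nilpotent and is additively generated by the products $\alpha\beta$ in (\ref{eq:agree}). These products are closed under multiplication, so each power $C^k$ is additively generated by some of them. As $(1+C^k)/(1+C^{k+1})\cong C^k/C^{k+1}$, the elements $1-\alpha\beta$ generate the group $1+C$.

Consequently, the record and the earlier characters determine $\psi_{st}$ on the subgroup $\Gamma\subset B^\times$ generated by $1+C$ and the images of $A_s^\times$ and $A_t^\times$. This leaves at most $[B^\times:\Gamma]$ choices for $\psi_{st}$. A polynomial $u(T,U)$ that represents a unit of $B$ has $u(0,0)\in K^\times$, and
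\[
u(T,U)\equiv u(T,0)\,u(0,U)/u(0,0)\pmod{TU}.
\]
So $B^\times=\Gamma\cdot(1+TUB)$, and
\[
[B^\times:\Gamma]\le|TUB/C|\le|B/\fa_s\fa_tB|.
\]
The ring $B$ is spanned over $K$ by the monomials $T^iU^j$ with $0\le i,j<d$. There are three cases.
\begin{itemize}
\item If $s,t\le\ell$, then $\fa_s\fa_tB=(\fm^2,\fm T,\fm U,TU)$. In the quotient, the constant term matters modulo $\fm^2$, the coefficients of the $2d-2$ pure powers matter modulo $\fm$, and the mixed terms vanish. By (\ref{eq:m2}), the index is at most $q^{g+2d+1}$.
\item If exactly one of $s,t$ exceeds $\ell$, then the ideal is $(\fm,U)$ or $(\fm,T)$. The index is at most $q^d$.
\item If $s,t>\ell$, then the index is $1$.
\end{itemize}
The first case occurs for $\ell^2$ pairs and the second for $4m\ell$ pairs. Since $\ell\le\ell\log q\le\lambda$, the logarithm of the number of families $(\psi_{st})$ with a given record is at most $(g+2d+1)\lambda^2+4dm\lambda$. Adding (\ref{eq:records}) and using $g=d^2$, we obtain
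\[
2(d+1)^2\lambda^2+(8dm+2m+2)\lambda\le8d^2\lambda^2+12dm\lambda.
\]
This proves (\ref{eq:local}) and the lemma. \QED

\section{Generalization}
\subsection{Inputs of unequal size}
\begin{proposition}
The maximum of $L_{\rm all}(f)$ over $f:[m_1]\times[m_2]\to\{0,1\}$ is
\[
\Theta\big(\min\{m_1,\ m_2,\ (m_1m_2)^{1/3}\}\big).
\]
\end{proposition}

{\it Proof:} Let $L$ be this maximum, rounded up. The proof of Theorem \ref{thm:conall} gives $2L^3+(m_1+m_2+3)L\ge m_1m_2$, which implies the lower bound. Section \ref{sec:field} achieves rate $O(\min\{m_1,m_2\})$. Now put $\rho=(m_1m_2)^{1/3}$ and suppose that $m_1,m_2\ge\rho$, so that also $m_1,m_2\le\rho^2$. In the proof of Theorem \ref{thm:matrix}, let $x_1$ and $y_1$ take $\lceil\rho\rceil$ values, and let $x_2$ and $y_2$ take $\lceil m_1/\rho\rceil$ and $\lceil m_2/\rho\rceil$ values. Then $\dim E$ and $\dim H$ are $O(\rho)$. \QED

\subsection{More users}
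With $k$ users, user $i$ has an input $x_i\in[m]$ and sends $\gamma a_{i,x_i}+z_i$. The pads $z_i\in V$ are uniform subject to having sum zero. Definition \ref{def:scheme} now requires $\sum_ia_{i,x_i}\in\cS_{f(x_1,\dots,x_k)}$.

\begin{proposition}
Fix $k\ge2$ and consider functions $f:[m]^k\to\{0,1\}$. The worst-case rate over commutative rings is $O(m^{\lfloor k/2\rfloor})$ and $\Omega(m^{\lfloor k/2\rfloor}\log\log m/\log m)$. Over all rings it is $\Omega(m^{k/3})$. In particular, for three users both worst-case rates are $\Theta(m)$.
\end{proposition}

{\it Proof:} The count in Theorem \ref{thm:conall} becomes $2^{2L^3+(km+3)L}$, which gives the bound for all rings. For the commutative converse, fix one input if $k$ is odd, and merge the other users into two equal groups by adding their labels. Then apply (\ref{eq:com}) with $m^{\lfloor k/2\rfloor}$ in place of $m$.

For achievability we use the classical apolar algebra of the table. Assume that $f$ is not constant, and fix a prime $p>k$. Let $\hat A$ be the polynomial ring over $\F_p$ in variables $v_{i,c}$, for $i\in[k]$ and $c\in[m]$, modulo all products $v_{i,c}v_{i,c'}$. Let $\mu$ be the functional that sends $\prod_iv_{i,x_i}$ to $f(x_1,\dots,x_k)$ and vanishes in degrees below $k$. Put
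\[
R=\hat A/\{u:\mu(u\hat A)=0\}.
\]
This ring is graded, and $\mu(uv)$ is a perfect pairing between degrees $j$ and $k-j$. So $\dim R=O(m^{\lfloor k/2\rfloor})$. Its maximal ideal $J$ satisfies $J^{k+1}=0$. Hence the truncated logarithm gives a homomorphism
\[
1+J\to\F_p,\qquad 1+u\mapsto\sum_{j=1}^k(-1)^{j-1}\mu(u^j)/j .
\]
Its value at $1+\sum_iv_{i,x_i}$ is $(-1)^{k-1}(k-1)!\,f(x_1,\dots,x_k)$. Let $G$ be its kernel, and use the labels $1+v_{1,x_1},v_{2,x_2},\dots,v_{k,x_k}$. \QED

\section{Discussion}
Zhao and Sun give two small functions for which another code beats their expand-and-randomize code. Theorem \ref{thm:main} shows that this is typical and cannot be repaired by changing the ring. For almost every function, the code (\ref{eq:code}) needs a number of bits exponential in the input length $\log m$, while a quasipolynomial number suffices for unrestricted protocols \cite{BPP}.

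The converses charge $\log|V|$ bits per user, which is the entropy of each codeword in (\ref{eq:code}). They do not cover the variants in \cite[Section 4]{ZS}, which use a nonuniform pad, block coding, or a random permutation of the inputs. They are also counting arguments and do not exhibit an explicit hard function.

Two quantitative questions remain. The bounds for commutative rings differ by a factor of $\log\log m$. This is the factor that Theorem \ref{thm:com} loses by storing each bit of the table in a symbol of $\F_p$, and we do not know whether it can be recovered. For four or more users, we do not know whether noncommutative rings attain the lower bound $\Omega(m^{k/3})$.

\end{document}
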